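\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Price of Anonymous Timers: A Tight $N^{2/5}$ Bound for the Age of Incorrect Information of Symmetric Two-State Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Idealized Fresh-CSMA, a protocol of Tripathi, Jones and Modiano, comes with a factor-two guarantee for Age of Information. Its version for Age of Incorrect Information (AoII) comes with no long-run guarantee. We determine, up to constants, the best one that holds. The setting is one reliable channel shared by $N$ independent symmetric two-state Markov sources, whose flip probabilities are at most $1/2$ and within a factor $\kappa$ of each other. For every protocol parameter $\alpha\ge2$, the worst-case ratio to the optimal average AoII is $\Theta(\min\{\kappa,N^{2/5}\}+(\log_\alpha N)^2)$. For unrestricted $\kappa$ this is $\Theta(N^{2/5})$. The lower bound $\Omega(\min\{\kappa,N^{2/5}\})$ applies to every policy, distributed or centralized, that decides from the current AoIIs and treats the sources symmetrically. In particular, no common timer law avoids it. On the other hand, if each source knows its own flip probability, a change of exponent brings the idealized protocol with $\alpha\ge N$ within a constant factor of optimal.
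\end{abstract}

\section{Introduction}
\label{sec:intro}

A monitor that tracks many sources over one channel has to decide whose information to refresh next. Age of Information (AoI) \cite{kaul} charges it for the time since the last update from each source. Age of Incorrect Information (AoII) \cite{maatouk} charges it only while an estimate is wrong, at a rate equal to the time for which the estimate has been wrong. A source can compute its own AoII, while the monitor cannot. This makes AoII a natural target for distributed medium access.

In \cite{fresh}, Tripathi, Jones and Modiano build on Fast-CSMA \cite{fast} to design a Carrier Sense Multiple Access protocol called Fresh-CSMA. For AoI, they give two results under idealized carrier sensing. When the parameter $\alpha$ is large, the protocol agrees in each slot with the max-weight policy of \cite{kadota} with high probability \cite[Theorem 1]{fresh}. Its long-run cost is also within a factor two of optimal \cite[Theorem 2]{fresh}. They then extend the protocol to AoII and prove the counterpart of the first result: with high probability, a source of largest AoII transmits \cite[Theorem 5]{fresh}. They give no counterpart of the second result, and their AoII simulations use identical two-state sources. We ask what that counterpart can be.

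Other work on AoII with several sources has concentrated on deriving policies. In \cite{kriouile,zanni}, the authors obtain Whittle index policies for a monitor that does not see the source states. In \cite{chen}, the authors design index policies under imperfect channel information. In \cite{ayik}, the authors derive the Whittle index for a scheduler that sees the AoIIs. They find by simulation that it improves on serving the largest AoII, and leave guarantees to future work. A decentralized policy for slotted ALOHA is proposed in \cite{nayak}. We know of no earlier work that determines the worst-case ratio of the max-AoII policy or of its CSMA version.

Errors can be viewed as customers in a single-server queue, who abandon it when their source flips back. Serving the largest AoII is then first-come-first-served (FCFS). Without abandonment, the generalized $c\mu$ rule of \cite{mieghem} suggests that FCFS is the right policy in heavy traffic, because all customers have the same convex delay cost. With abandonment, the index of \cite{atar} divides holding cost by abandonment rate, and one branch of our exponent in Section~\ref{sec:beyond} has that form. We also borrow the idea of shedding load from the cheapest class \cite{plambeck}, and the principle that delay grows as the inverse of spare capacity \cite{kingman}. These are limit theorems for a fixed number of classes, whereas a worst-case ratio needs estimates that are uniform over all flip probabilities. We prove the estimates that we use.

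In this work, we show that the missing guarantee has order $N^{2/5}$ for independent symmetric two-state sources with flip probabilities at most $1/2$ on a reliable channel. Section~\ref{sec:model} gives the model and defines \emph{anonymous} policies, which treat the current AoIIs symmetrically. Section~\ref{sec:wait} bounds waiting times under Fresh-CSMA. Section~\ref{sec:lower} constructs a network, with flip probabilities within a factor $\kappa$, on which every anonymous policy loses a factor $\Omega(\min\{\kappa,N^{2/5}\})$. Section~\ref{sec:upper} shows that idealized Fresh-CSMA with $\alpha\ge N$ matches this bound, and finds the order of its ratio for every $\alpha\ge2$. Section~\ref{sec:beyond} shows that the loss drops to a constant once each source may use its own flip probability.

\section{System Model}
\label{sec:model}

There are $N\ge2$ sources and slots $t=0,1,2,\dots$. Source $i$ has a binary state, which flips at the end of slot $t$ if $F_i(t)=1$. The variables $F_i(t)$ are independent Bernoulli$(q_i)$, with $0<q_i\le1/2$. We call $\Lambda=\sum_iq_i$ the \emph{load} and $q_{\max}/q_{\min}$ the \emph{spread} of the network.

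At most one source delivers an update in each slot. A delivery corrects the monitor's estimate within that slot, before the next flip. Let $A_i(t)$ be the AoII of source $i$ in slot $t$, before any delivery, with $A_i(0)=0$. Let $U_i(t)$ indicate that $A_i(t)\ge1$ and source $i$ delivers in slot $t$. Then $Y_i(t)=\one\{A_i(t)\ge1\}-U_i(t)$ indicates that the source is left in error, and
\begin{equation}
\label{eq:dyn}
A_i(t+1)=\begin{cases}F_i(t),&\text{if }Y_i(t)=0,\\ (A_i(t)+1)(1-F_i(t)),&\text{if }Y_i(t)=1.\end{cases}
\end{equation}
This is the linear AoII used in \cite[Section V]{fresh}, which does not fix the order of events within a slot. In \eqref{eq:dyn}, a flip right after a delivery starts a new error, whereas in \cite{maatouk,ayik} it prolongs the old one. All our results are for \eqref{eq:dyn}.

A policy $\pi$ may use the flip probabilities, all past and present states, and independent randomness. Its cost and the optimal cost are
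\[
J^\pi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_{i=1}^N\E[A_i(t)],\qquad J^*=\inf_\pi J^\pi .
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Fresh-CSMA and Anonymous Policies}

Alg.~\ref{alg:csma} gives the protocol with general exponents $\varphi_i$. As in the idealized model of \cite{fresh}, timers are continuous, start together and take negligible time, and sensing is instantaneous.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{parameter $\alpha>1$, exponent $\varphi_i$}
\For{$t=0,1,2,\dots$}{
Draw an exponential timer of rate $\alpha^{\varphi_i(A_i(t))}$.\;
When it expires, transmit unless another source has begun.\;
}
\caption{Idealized Fresh-CSMA at source $i$}
\label{alg:csma}
\end{algorithm}

We call $\varphi_i(A_i(t))$ the \emph{index} of source $i$. The source wins slot $t$ with probability proportional to $\alpha^{\varphi_i(A_i(t))}$. The protocol of \cite[Alg.~4]{fresh} has $\varphi_i(a)=a$, and we write $J^\alpha$ for its cost. We allow $\alpha=\infty$, meaning that a largest index wins and ties are broken uniformly. In that case $\log_\alpha N=0$, and $J^\infty$ is the cost of the max-AoII policy.

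A policy is \emph{anonymous} if the conditional probabilities with which the sources deliver in slot $t$ depend only on $t$ and $(A_1(t),\dots,A_N(t))$, and permuting the AoIIs permutes these probabilities in the same way. The probabilities may sum to less than one. The rule may be designed with full knowledge of the network.

Every protocol in which the sources draw fresh timers from a common AoII-dependent law is anonymous. This includes \cite[Alg.~4]{fresh} for any $\alpha$. It also includes the minislot version with collisions, if each frame is counted as one slot.

\subsection{Conservation Laws}

By \eqref{eq:dyn}, the event $A_i(t)=a\ge1$ requires the flip pattern
\begin{equation}
\label{eq:pattern}
F_i(t-a)=1,\qquad F_i(t-a+1)=\dots=F_i(t-1)=0 .
\end{equation}
Under every policy, therefore,
\begin{equation}
\label{eq:atom}
\Prob(A_i(t)=a)\le p_i(a)\triangleq q_i(1-q_i)^{a-1}\le q_i,\qquad \E[A_i(t)]\le1/q_i .
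\end{equation}
Given a policy, fix a sequence of horizons along which the time averages of $\E[Y_i(t)]$ and $\Prob(A_i(t)=a)$ converge for all $i$ and $a$. Denote the limits by $y_i$ and $b_i(a)$. All time averages below are taken along this sequence.

\begin{framed}
\begin{lemma}
\label{lem:basic}
Every policy, with cost $J$, satisfies $y_i\le1/2$ for all $i$, and
\[
\sum_iq_i(1-2y_i)\le1,\qquad \sum_i\frac{y_i^2}{q_i}\le2J,\qquad J\ge\frac\Lambda2 .
\]
\end{lemma}
\end{framed}
\begin{IEEEproof}
From \eqref{eq:dyn},
\begin{equation}
\label{eq:flow}
Y_i(t+1)-Y_i(t)=(1-2Y_i(t))F_i(t)-U_i(t+1).
\end{equation}
Since $F_i(t)$ is independent of $Y_i(t)$, the time average of $\E[U_i(t)]$ is $q_i(1-2y_i)$. These averages are nonnegative and sum to at most one. This gives $y_i\le1/2$ and the first inequality.

By \eqref{eq:atom}, $\Prob(A_i(t)>k)\ge(\E[Y_i(t)]-kq_i)^+$. Summing over $k\ge0$ gives $\E[A_i(t)]\ge\E[Y_i(t)]^2/(2q_i)$. Jensen's inequality then gives the second inequality. The third follows from $b_i(1)=q_i(1-y_i)\ge q_i/2$.
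\end{IEEEproof}

\section{Waiting Times under Fresh-CSMA}
\label{sec:wait}

Our first task is to bound how long an error can last. Suppose that errors old enough to reach some index level arise at a total rate below one. The next lemma shows that an index is then unlikely to climb far above that level.

\begin{framed}
\begin{lemma}
\label{lem:wait}
Run Alg.~\ref{alg:csma} with $\varphi_i(0)=0$ and $\varphi_i(a+1)\ge\varphi_i(a)+1$. Let $z>0$, let $g\ge1$ be an integer, and let $0<\varepsilon\le1/2$. Let $\theta_i$ be the least integer with $\varphi_i(\theta_i)\ge z$. Suppose that
\begin{equation}
\label{eq:cond1}
\sum_ip_i(\theta_i)\le1-2\varepsilon,\qquad N\alpha^{-g}\le\varepsilon .
\end{equation}
If a source $j$ and an integer $a>2g$ satisfy
\begin{equation}
\label{eq:cond2}
\varphi_j(a-2g)\ge g+\max_i\varphi_i(\theta_i+2g),
\end{equation}
then $\Prob(A_j(t)=a)\le Cq_j(\varepsilon g)^{-9}$ for all $t$.
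\end{lemma}
\end{framed}
\begin{IEEEproof}
Call a slot \emph{faulty} if the winner's index is at least $g$ below the largest index. In any state, this has probability at most $N\alpha^{-g}\le\varepsilon$. List the sources by increasing index, and generate the winner of slot $u$ by inverse transform from an independent uniform variable $\omega(u)$. A faulty slot then has $\omega(u)\le\varepsilon$. Extend the independent sequences $F_i$ and $\omega$ to negative times.

Say that an error of source $i$ \emph{matures} in the slot $v$ in which its AoII equals $\theta_i$. Let $\xi_i(v)$ indicate the pattern \eqref{eq:pattern} with $(t,a)=(v,\theta_i)$. Maturing in slot $v$ requires $\xi_i(v)=1$.

\textbf{Step 1: A busy period.} Suppose that $A_j(t)=a$. In slots $t-2g,\dots,t$, the index of $j$ is at least $\varphi_j(a-2g)\ge z+g$. Let $t_0$ be the last slot before $t$ in which all indices are below $z+g$. Then $0\le t_0<t-2g$. Put $n=t-t_0-g-1\ge1$, so that exactly $n+g$ slots lie strictly between $t_0$ and $t$.

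Let $u$ be one of these slots, and suppose that it is not faulty. Its winner $i$ has index above $z$. The delivery therefore ends an error that matured in some slot $v\le u$. There are two restrictions on $v$.
\begin{itemize}
\item If $v\le t_0-g$, this error had index at least $\varphi_i(\theta_i+g)\ge z+g$ in slot $t_0$. That contradicts the choice of $t_0$.
\item If $v\ge t-2g$, then $u\ge t-2g$ and the winner's index is at most $\varphi_i(\theta_i+2g)$. By \eqref{eq:cond2}, slot $u$ would be faulty.
\end{itemize}
Hence $t-2g-n\le v\le t-2g-1$. Different deliveries give different pairs $(i,v)$, so
\begin{equation}
\label{eq:count}
K_n\triangleq\sum_i\sum_{v=t-2g-n}^{t-2g-1}\xi_i(v)+\sum_{u=t-g-n}^{t-1}\one\{\omega(u)\le\varepsilon\}\ \ge\ n+g .
\end{equation}

Source $j$ does not deliver in slots $t-a+1,\dots,t-1$. Thus \eqref{eq:count} remains true after deleting the terms $\xi_j(v)$ with $v>t-a$. The remaining terms are jointly independent of $F_j(t-a)$, which must equal one. We factor out this flip and then restore the deleted terms to get
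\[
\Prob(A_j(t)=a)\le q_j\,\Prob(K_n\ge n+g\text{ for some }n\ge1).
\]
Let $M_n=K_n-\E[K_n]$. By \eqref{eq:cond1}, $\E[K_n]\le(1-2\varepsilon)n+\varepsilon(n+g)$. So $K_n\ge n+g$ implies
\begin{equation}
\label{eq:dev}
M_n\ge\varepsilon n+g/2 .
\end{equation}

\textbf{Step 2: A maximal inequality.} For an interval $I$ of $\ell$ slots, let $K(I)=\sum_i\sum_{v\in I}\xi_i(v)$. The events $\xi_i(v)=1$ and $\xi_i(v')=1$ are incompatible if $0<|v-v'|<\theta_i$. They involve disjoint sets of flips if $|v-v'|\ge\theta_i$. Expanding the product therefore gives, for $w\ge0$,
\[
\E\prod_{v\in I}(1+w\xi_i(v))\le(1+wp_i(\theta_i))^\ell .
\]
Take $w=e^{1/\sqrt\ell}-1\le\ell^{-1/2}+\ell^{-1}$ and multiply over the independent sources. Since $\E[K(I)]\le\ell$, we obtain
\[
\E\exp\big((K(I)-\E[K(I)])/\sqrt\ell\,\big)\le e .
\]
It follows that $\|(K(I)-\E[K(I)])^+\|_{18}\le C\sqrt\ell$, where $\|\cdot\|_{18}$ is the $L^{18}$ norm. The same bound holds for the number of slots of $I$ with $\omega(u)\le\varepsilon$.

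We now use the standard dyadic argument (cf.\ \cite{moricz}). Every final segment of a block of $2^r$ slots is a disjoint union of dyadic subblocks, with at most one of each length. So the largest positive deviation over these segments has norm at most
\[
\sum_{l=0}^r2^{(r-l)/18}\,C2^{l/2}\le C2^{r/2}.
\]
Applying this to both sums in \eqref{eq:count} gives $\|\max_{n\le\ell}M_n^+\|_{18}\le C\sqrt\ell$ for every $\ell\ge g$.

\textbf{Step 3: Summing over scales.} Let $\ell_k=2^kg/\varepsilon$. If $k\ge0$ is least with $n\le\ell_k$, the right side of \eqref{eq:dev} is at least $2^{k-1}g$. By Markov's inequality, the probability that \eqref{eq:dev} holds for some $n$ is at most
\[
\sum_{k\ge0}\left(\frac{C\sqrt{\ell_k}}{2^{k-1}g}\right)^{18}\le C(\varepsilon g)^{-9}.
\]
\end{IEEEproof}

To apply this to the exponent $\varphi_i(a)=a$, define
\[
R(\tau)=\sum_iq_ie^{-q_i\tau},\qquad H(\tau)=\sum_i\min\{q_i\tau^2,\,1/q_i\}.
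\]
Up to constants and rounding, these are the load that remains and the cost that is paid when every error is made to wait $\tau$ slots.

\begin{framed}
\begin{lemma}
\label{lem:cost}
Let $\alpha\in[2,\infty]$ and $\tau\ge\max\{2,\log_\alpha N\}$. If $R(\tau)\le1-1/\tau$, then $J^\alpha\le CH(\tau)$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
For $a\ge18\tau$, apply Lemma~\ref{lem:wait} with $z=g=\lfloor a/6\rfloor$ and $\varepsilon=1/(2\tau)$. Then $\theta_i=g\ge2\tau$, so $\sum_ip_i(\theta_i)\le R(\tau)\le1-2\varepsilon$. Also $N\alpha^{-g}\le2^{-\tau}\le\varepsilon$. Condition \eqref{eq:cond2} reads $a\ge6g$, which holds. Thus $\Prob(A_j(t)=a)\le Cq_j(\tau/a)^9$.

Using \eqref{eq:atom} for $a<18\tau$ and summing over $a$, we get $\E[A_j(t)]\le Cq_j\tau^2$. We also have $\E[A_j(t)]\le1/q_j$. Summing the smaller bound over $j$ proves the lemma.
\end{IEEEproof}

\section{A Lower Bound for Anonymous Scheduling}
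\label{sec:lower}

Our network has many slow sources, which nearly fill the channel, and a few fast sources, which overload it slightly. A good policy leaves the fast errors to correct themselves. An anonymous policy cannot tell which errors those are. To let them expire, it has to keep a constant fraction of all errors waiting just as long.

\begin{framed}
\begin{theorem}
\label{thm:lower}
For all $N\ge2$ and $\kappa\ge1$, there is a network of $N$ sources, with at most two distinct flip probabilities and spread at most $\kappa$, on which every anonymous policy $\pi$ satisfies
\[
J^\pi\ge c\,\min\{\kappa,N^{2/5}\}\,J^* .
\]
\end{theorem}
\end{framed}
\begin{IEEEproof}
Let $\rho=\min\{\kappa,N^{2/5}\}$. We may assume $\rho\ge384$, since otherwise any network of identical sources works with $c\le1/384$. Put
\[
m=\left\lceil\frac{8N}{\rho^2}\right\rceil,\qquad q=\frac{1-1/\rho}{N-m},\qquad h=\frac1{\rho q}.
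\]
The network has $N-m$ \emph{slow} sources with flip probability $q$, and $m$ \emph{fast} sources with flip probability $\rho q=1/h$. Since $N\ge\rho^{5/2}$,
\[
m\le\frac{9N}{\rho^2}\le\frac N2,\qquad \frac1{2N}\le q\le\frac2N,\qquad 2\le\frac N{2\rho}\le h\le\frac{2N}\rho .
\]
The slow sources have total load $1-1/\rho$. The fast sources have total load $m\rho q\ge4/\rho$.

\textbf{Step 1: The optimal cost.} Never serve a fast source, and use max-AoII among the slow ones. By Lemma~\ref{lem:cost} with $\alpha=\infty$ and $\tau=\rho$, the slow sources cost at most $C\rho^2$. By \eqref{eq:atom}, the fast sources cost at most $mh\le18N^2/\rho^3$. Since $\rho^5\le N^2$,
\begin{equation}
\label{eq:opt}
J^*\le C\rho^2+18N^2/\rho^3\le CN^2/\rho^3 .
\end{equation}
It now suffices to show that every anonymous policy has cost $J\ge h^2/2048$, because $h^2\ge N^2/(4\rho^2)$. In doing so we may assume $J\le h^2/8$.

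\textbf{Step 2: Fast errors must wait.} Fix a slow source $s$ and a fast source $f$. By anonymity and the common initial state, sources in the same group have the same law. Lemma~\ref{lem:basic} gives $(N-m)y_s^2/q\le h^2/4$. Since $(N-m)q\le1$,
\[
(N-m)y_s\le h/2,\qquad y_s\le h/N\le2/\rho .
\]
Hence $(N-m)q(1-2y_s)\ge1-1/\rho-qh=1-2/\rho$. The first inequality of Lemma~\ref{lem:basic} now gives $(4/\rho)(1-2y_f)\le2/\rho$, that is, $y_f\ge1/4$.

Let $k=\lceil3h\rceil\le4h$, and let $I$ be the set of integers in $(h/16,k]$. By \eqref{eq:atom},
\[
\Prob(1\le A_f(t)\le h/16)\le\tfrac1{16},\qquad \Prob(A_f(t)>k)\le e^{-3}<\tfrac1{16}.
\]
Since $\Prob(A_f(t)\ge1)\ge\E[Y_f(t)]$, we conclude that
\begin{equation}
\label{eq:fastmass}
\sum_{a\in I}b_f(a)\ge\frac18 .
\end{equation}

\textbf{Step 3: Exchanging a fast and a slow error.} We claim that, for every $a\ge1$,
\begin{equation}
\label{eq:swap}
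b_s(a)\ge\frac1{2\rho}\left(b_f(a)-\frac{y_s+aq}h\right).
\end{equation}
Condition on a history up to and including the decision in slot $t$, in which $Y_s(t)=Y_f(t)=0$. Let $\mathcal E_f$ be the event that $F_f(t)=1$, $F_s(t)=0$, and neither source flips in slots $t+1,\dots,t+a-1$. Define $\mathcal E_s$ by exchanging $s$ and $f$. Both events are independent of the history, and
\[
\frac{\Prob(\mathcal E_s)}{\Prob(\mathcal E_f)}=\frac{q(1-\rho q)}{\rho q(1-q)}\ge\frac1{2\rho}.
\]

Given either event, the AoII vectors in slots $t+1,\dots,t+a$ form a Markov chain in which $s$ and $f$ do not flip. The two chains have the same transition kernels. By anonymity, these kernels commute with exchanging coordinates $s$ and $f$. The initial laws in slot $t+1$ differ by exactly this exchange. So the conditional probability of $A_s(t+a)=a$ given $\mathcal E_s$ equals that of $A_f(t+a)=a$ given $\mathcal E_f$.

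The event $A_f(t+a)=a$ already forces $Y_f(t)=0$ and the flips of $f$ prescribed by $\mathcal E_f$. Let $\mathcal B$ be the event that $Y_s(t)=1$ or that $s$ flips in one of the slots $t,\dots,t+a-1$. Averaging over histories gives
\[
\Prob(A_s(t+a)=a)\ge\frac1{2\rho}\,\Prob\big(A_f(t+a)=a,\ \mathcal B^c\big).
\]
The event $\mathcal B$ is independent of $F_f(t)$, so
\[
\Prob\big(A_f(t+a)=a,\ \mathcal B\big)\le\Prob(F_f(t)=1)\,\Prob(\mathcal B)\le\frac{\E[Y_s(t)]+aq}h .
\]
Taking time averages proves \eqref{eq:swap}.

\textbf{Step 4: The cost of the slow sources.} Sum \eqref{eq:swap} over $a\in I$. The subtracted terms add up to at most
\[
\frac kh\,(y_s+kq)\le4\left(\frac2\rho+\frac4\rho\right)\le\frac1{16}.
\]
With \eqref{eq:fastmass}, this gives $\sum_{a\in I}b_s(a)\ge1/(32\rho)$. Therefore
\[
J\ge(N-m)\cdot\frac h{16}\cdot\frac1{32\rho}\ge\frac{Nh}{1024\rho}\ge\frac{h^2}{2048},
\]
as required.
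\end{IEEEproof}

The exponent $2/5$ comes from balancing the two terms in \eqref{eq:opt}. Increasing $\rho$ makes the fast sources cheaper to ignore, but leaves the slow sources less spare capacity. Beyond $\rho=N^{2/5}$, their queueing cost dominates.

Theorem~\ref{thm:lower} applies to max-AoII itself. So making Fresh-CSMA imitate that policy more accurately cannot lead to a constant-factor guarantee.

\section{A Matching Guarantee for Fresh-CSMA}
\label{sec:upper}

We next show that no network is worse in order than the one above, however many distinct flip probabilities it has.

\subsection{Spare Capacity}

Lemma~\ref{lem:basic} uses the channel constraint only on average, so it misses the cost of queueing near full load. The following lemma accounts for that cost. One can read $x_i$ as the fraction of the load of source $i$ that is discarded.

\begin{framed}
\begin{lemma}
\label{lem:spare}
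Let $\Lambda\ge1/2$, and let $J$ be the cost of any policy. Then $J\ge1/4$, and there are $x_1,\dots,x_N\in[0,1]$ with
\begin{equation}
\label{eq:spare}
\sum_i\frac{x_i^2}{q_i}\le32J,\qquad \sum_iq_i(1-x_i)\le1-\frac{10^{-3}}{\sqrt J}.
\end{equation}
Moreover, $H(\tau)\le2\tau^2+128J$ for every $\tau>0$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
Put $x_i=\min\{1,4y_i\}$. Lemma~\ref{lem:basic} gives $J\ge1/4$ and the first inequality. Define
\[
S=\{i:y_i\le1/4\},\qquad \Lambda_S=\sum_{i\in S}q_i,\qquad d=2\sum_{i\in S}q_iy_i .
\]
We must bound from below the quantity
\[
\delta\triangleq1-\sum_iq_i(1-x_i)=1-\Lambda_S+2d .
\]
Lemma~\ref{lem:basic} gives $\Lambda_S-d\le1$. Hence $0\le d\le\delta$ and $|\Lambda_S-1|\le\delta$. The required bound is immediate if $\delta>1/2$, so we may assume $1/2\le\Lambda_S\le3/2$.

Let $n=\lceil1024J\rceil\le1028J$. With sums over $i\in S$ and $t\le u<t+n$, put
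\[
W=\sum_{i,u}(F_i(u)-q_i),\qquad D=2\sum_{i,u}Y_i(u)F_i(u).
\]
There are at most $n$ deliveries in $n$ slots. Summing \eqref{eq:flow} thus gives $\sum_{i\in S}Y_i(t+n)\ge W-n\delta-D$. The left side, $\delta$ and $D$ are all nonnegative, so
\begin{equation}
\label{eq:window}
\sum_{i\in S}Y_i(t+n)\ge W^+-n\delta-D .
\end{equation}

The variance of $W$ is $\sigma^2\ge n\Lambda_S/2\ge n/4\ge1$, and $\E[W^4]\le3\sigma^4+\sigma^2\le4\sigma^4$. H\"older's inequality gives $\E|W|\ge\sigma^3/\E[W^4]^{1/2}\ge\sigma/2$. Since $W$ is centered, $\E[W^+]\ge\sigma/4\ge\sqrt n/8\ge4\sqrt J$. The time average of $\E[D]$ is $nd\le n\delta$. Averaging \eqref{eq:window} and applying Cauchy--Schwarz, we obtain
\[
4\sqrt J-2n\delta\le\sum_{i\in S}y_i\le\Big(\Lambda_S\sum_{i\in S}\frac{y_i^2}{q_i}\Big)^{1/2}\le\sqrt{3J}.
\]
Thus $\delta\ge(4-\sqrt3)/(2056\sqrt J)\ge10^{-3}/\sqrt J$.

For the last claim, the sources with $x_i\le1/2$ have total load at most $2$ by \eqref{eq:spare}. They contribute at most $2\tau^2$ to $H(\tau)$. Every other source has $1/q_i\le4x_i^2/q_i$, so together these contribute at most $128J$.
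\end{IEEEproof}

We will use \eqref{eq:spare} through two elementary inequalities. For $x\in[0,1]$ and $u>0$,
\begin{align}
e^{-u}+\tfrac14\min\{u,1/u\}&\le1-x+x^2/u,\label{eq:el1}\\
e^{-u}&\le1-x+x^2/\max\{u,u^2\}.\label{eq:el2}
\end{align}
For $u\le1$, both follow from $e^{-u}\le1-u/2$ and $x\le u/4+x^2/u$. For $u\ge1$, note that $1-x+x^2/v\ge(1-x+x^2)/v\ge3/(4v)$ whenever $v\ge1$. Apply this with $v=u$ and $v=u^2$, and use $ue^{-u}\le1/e<1/2$ and $u^2e^{-u}\le4/e^2<3/4$.

\subsection{The Worst-Case Ratio}

\begin{framed}
\begin{theorem}
\label{thm:upper}
For every $\alpha\in[2,\infty]$ and every network of $N$ sources with spread at most $\kappa$,
\[
J^\alpha\le C\big(\min\{\kappa,N^{2/5}\}+(\log_\alpha N)^2\big)J^* .
\]
\end{theorem}
\end{framed}
\begin{IEEEproof}
We compare $J^\alpha$ with the cost $J$ of an arbitrary policy.

\textbf{Case 1: $\Lambda\le1/2$.} Take $\tau=\max\{2,\log_\alpha N\}$. Then $R(\tau)\le1/2\le1-1/\tau$. Lemmas~\ref{lem:cost} and \ref{lem:basic} give
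\begin{equation}
\label{eq:light}
J^\alpha\le C\Lambda\tau^2\le2C\tau^2J .
\end{equation}

\textbf{Case 2: $\Lambda>1/2$.} Define
\[
\tau_0=\min\Big\{(128\kappa J)^{1/2},\ (128NJ)^{1/3},\ (64000J^{3/2})^{1/2}\Big\},\qquad \mu=\min\{1,q_{\max}\tau_0\}.
\]
We claim that
\begin{equation}
\label{eq:claim}
R(2\tau_0)\le1-\frac1{2000\sqrt J}.
\end{equation}
This is clear if $R(\tau_0)\le1/2$, so assume that $R(\tau_0)>1/2$. Apply \eqref{eq:el2} with $u=q_i\tau_0$ and the numbers $x_i$ of Lemma~\ref{lem:spare}. Multiplying by $q_i$ and summing gives
\begin{equation}
\label{eq:R1}
R(\tau_0)\le1-\frac{10^{-3}}{\sqrt J}+\frac{32J\mu}{\tau_0^2}.
\end{equation}

Next, we bound the load removed by doubling the wait. With $r_i=q_ie^{-q_i\tau_0}$,
\[
R(\tau_0)-R(2\tau_0)=\sum_ir_i(1-e^{-q_i\tau_0}).
\]
Since $1-e^{-u}\ge\min\{1,u\}/2$, this is at least $R(\tau_0)\mu/(2\kappa)$. Since $1-e^{-u}\ge ue^{-u}$, it is also at least $\tau_0\sum_ir_i^2\ge\tau_0R(\tau_0)^2/N$. Together with \eqref{eq:R1},
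\[
R(2\tau_0)\le1-\frac{10^{-3}}{\sqrt J}+\frac{32J\mu}{\tau_0^2}-\max\left\{\frac\mu{4\kappa},\frac{\tau_0}{4N}\right\}.
\]
According to which of its three terms defines $\tau_0$, the quantity $32J\mu/\tau_0^2$ is at most $\mu/(4\kappa)$, at most $\tau_0/(4N)$, or at most $1/(2000\sqrt J)$. Each alternative gives \eqref{eq:claim}.

The function $R$ is decreasing, so Lemma~\ref{lem:cost} applies with $\tau=\max\{2\tau_0,2000\sqrt J,\log_\alpha N\}$. By Lemma~\ref{lem:spare}, $J^\alpha\le C(\tau^2+J)$. As $J\ge1/4$,
\[
\frac{J^\alpha}J\le C\Big(1+(\log_\alpha N)^2+\min\big\{\kappa,\ N^{2/3}J^{-1/3},\ J^{1/2}\big\}\Big).
\]
If $J\le N^{4/5}$, then $J^{1/2}\le N^{2/5}$. Otherwise $N^{2/3}J^{-1/3}\le N^{2/5}$. Taking the infimum over policies finishes the proof.
\end{IEEEproof}

The term that depends on $\alpha$ is also necessary. This gives the order of the ratio in all three parameters.

\begin{framed}
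\begin{theorem}
\label{thm:tight}
Uniformly over $N\ge2$, $\kappa\ge1$ and $\alpha\in[2,\infty]$,
\[
\sup\frac{J^\alpha}{J^*}=\Theta\big(\min\{\kappa,N^{2/5}\}+(\log_\alpha N)^2\big),
\]
where the supremum is over networks of $N$ sources with spread at most $\kappa$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Let $\ell=\log_\alpha N$. By Theorems~\ref{thm:lower} and \ref{thm:upper}, it remains to find a network with ratio at least $c\ell^2$ when $\ell\ge4$. Let all sources have the same small flip probability $q$, and put $k=\lfloor\ell\rfloor-2\ge\ell/4$. By \eqref{eq:light}, $J^*\le J^\infty\le CNq$. For the protocol with parameter $\alpha$, it also gives $\sum_iy_i\le J^\alpha\le CNq\ell^2$, which tends to zero with $q$.

Suppose that $Y_i(t)=0$ for all $i$, that $F_j(t)=1$, and that no other flip occurs in slots $t,\dots,t+k-1$. While its error lasts in slots $t+1,\dots,t+k$, source $j$ competes with $N-1$ timers of rate one. At AoII $a$ it wins with probability at most $\alpha^a/N$. Since
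\[
\sum_{a=1}^k\frac{\alpha^a}N\le\frac{2\alpha^k}N\le\frac2{\alpha^2}\le\frac12,
\]
its AoII reaches $k$ with probability at least $1/2$. So, for $1\le a\le k$ and $q$ small enough,
\[
b_j(a)\ge\frac12\Big(1-\sum_iy_i\Big)q(1-q)^{Nk}\ge\frac q4 .
\]
Therefore $J^\alpha\ge Nqk^2/8\ge c\ell^2J^*$.
\end{IEEEproof}

For $\alpha\ge N$, the logarithmic term is at most one. Fresh-CSMA is then within a constant factor of optimal for identical sources, and more generally for bounded spread. For every $\kappa$, its worst-case ratio is also the smallest, up to a constant, that any anonymous policy can have. If the spread is unrestricted, the ratio is $\Theta(N^{2/5})$ for all $\alpha\ge2$, because $(\log_2N)^2=O(N^{2/5})$.

\section{Going Beyond Anonymous Timers}
\label{sec:beyond}

Theorem~\ref{thm:lower} compares anonymous policies with a centralized optimum, so one may ask whether removing the loss takes coordination. It does not. Consider the exponent
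\begin{equation}
\label{eq:cubic}
\varphi_i(a)=\min\{a^3,\ a/q_i\},
\end{equation}
which uses no information about the other sources.

The motivation is as follows. The branch $a/q_i$ favors errors that are unlikely to correct themselves. For the other branch, spare capacity $\varepsilon$ leads to waits of order $a=1/\varepsilon$ and a cost of order $\varepsilon^{-2}$. The marginal value of capacity is then of order $a^3$.

\begin{framed}
\begin{theorem}
\label{thm:cubic}
For every network of $N$ sources and every $\alpha\in[N,\infty]$, Alg.~\ref{alg:csma} with the exponents \eqref{eq:cubic} has cost at most $CJ^*$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
The function $\varphi_i$ vanishes at zero and grows by at least one when $a$ grows by one, as Lemma~\ref{lem:wait} requires. On the positive reals, its inverse is $\tau_i(z)=\max\{z^{1/3},q_iz\}$. For $r\ge1$ it satisfies
\begin{equation}
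\label{eq:scale}
r\varphi_i(a)\le\varphi_i(ra)\le r^3\varphi_i(a).
\end{equation}
Let $\gamma=10^{-3}$, and call a number $\lambda\ge1$ \emph{feasible} if
\[
Q(\lambda)\triangleq\sum_iq_ie^{-q_i^2\lambda}\le1-\gamma\lambda^{-1/3}.
\]

\textbf{Step 1: The cost at a feasible level.} We show that, if $\lambda$ is feasible, then for all $j$ and $t$,
\begin{equation}
\label{eq:each}
\E[A_j(t)]\le C\min\{q_j\tau_j(\lambda)^2,\ 1/q_j\}.
\end{equation}
Let $a\ge(32/\gamma)^3\tau_j(\lambda)$ be an integer, and set
\[
z=\varphi_j(a)/16^3,\qquad g=\lceil z^{1/3}\rceil,\qquad \varepsilon=\gamma\lambda^{-1/3}/2 .
\]
By \eqref{eq:scale}, $z/\lambda\ge a/(16^3\tau_j(\lambda))\ge8/\gamma^3$. In particular, $\tau_i(z)\ge2$ for every $i$, and $\varepsilon g\ge(\gamma/2)(z/\lambda)^{1/3}\ge1$.

We check the conditions of Lemma~\ref{lem:wait}, in which $\theta_i=\lceil\tau_i(z)\rceil$. We have $\theta_i-1\ge\tau_i(z)/2\ge q_i\lambda$, so $\sum_ip_i(\theta_i)\le Q(\lambda)\le1-2\varepsilon$. Also $N\alpha^{-g}\le2^{1-g}\le1/g\le\varepsilon$. This proves \eqref{eq:cond1}.

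Next, $\theta_i+2g\le6\tau_i(z)$, so $g+\varphi_i(\theta_i+2g)\le218z$ by \eqref{eq:scale}. Since $a\ge16z^{1/3}$, we have $a-2g\ge a/2$, and hence $\varphi_j(a-2g)\ge\varphi_j(a)/8=512z$. This proves \eqref{eq:cond2}. The lemma gives
\[
\Prob(A_j(t)=a)\le Cq_j(\lambda/z)^3\le Cq_j(\tau_j(\lambda)/a)^3 .
\]
Multiplying by $a$, summing, and using \eqref{eq:atom} for the smaller values of $a$, we get $\E[A_j(t)]\le Cq_j\tau_j(\lambda)^2$. The other half of \eqref{eq:each} is in \eqref{eq:atom}.

\textbf{Step 2: Finding a feasible level.} Let $J$ be the cost of an arbitrary policy. If $\Lambda\le1/2$, then $\lambda=1$ is feasible, and \eqref{eq:each} bounds the cost of the protocol by $C\Lambda\le2CJ$.

Suppose that $\Lambda>1/2$. Put $G(\lambda)=\sum_i\min\{q_i^3\lambda^2,1/q_i\}$, and choose $\lambda\ge1$ so that
\begin{equation}
\label{eq:level}
G(\lambda)+\lambda^{2/3}=2000J .
\end{equation}
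This is possible because the left side is continuous and unbounded, and at $\lambda=1$ it is at most $\Lambda+1\le6J$. Apply \eqref{eq:el1} with $u=q_i^2\lambda$ and the numbers $x_i$ of Lemma~\ref{lem:spare}. Multiplying by $q_i$ and summing gives
\[
1-Q(\lambda)\ge\frac\gamma{\sqrt J}+\frac{G(\lambda)/4-32J}\lambda .
\]
If $G(\lambda)\ge132J$, the right side is at least
\[
\gamma\max\{J^{-1/2},J/\lambda\}\ge\gamma\,(J^{-1/2})^{2/3}(J/\lambda)^{1/3}=\gamma\lambda^{-1/3}.
\]
Otherwise, \eqref{eq:level} gives $\lambda\ge64000J^{3/2}$. The right side is then at least $\gamma/(2\sqrt J)\ge\gamma\lambda^{-1/3}$. So $\lambda$ is feasible in both cases.

Finally, sum \eqref{eq:each} over $j$ and use Lemma~\ref{lem:spare} and \eqref{eq:level}. The cost of the protocol is at most
\[
C\big(G(\lambda)+H(\lambda^{1/3})\big)\le C\big(G(\lambda)+2\lambda^{2/3}+128J\big)\le CJ .
\]
Taking the infimum over policies proves the theorem.
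\end{IEEEproof}

The level $\lambda$ appears only in the analysis. To run the protocol, a source needs its own AoII, its own flip probability and a common upper bound on $N$.

\section{Conclusion}

For symmetric two-state sources with flip probabilities at most $1/2$ on a reliable channel, idealized Fresh-CSMA with $\alpha\ge2$ has worst-case AoII ratio $\Theta(N^{2/5})$. Its constant-factor guarantee for AoI therefore does not carry over to AoII. No anonymous policy improves this order, while one local parameter per source reduces it to a constant.

We have not optimized the constants, and those produced by our proofs are too loose to predict performance in small networks. Our upper bounds also rely on idealized sensing. Finding good constants, and extending the upper bounds to minislots and unreliable channels, remain open.

\end{document}
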